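# The Price of a Deterministic Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling laws are usually fitted to one training run per data size. Hutter (2021) justified this for a memorizing toy algorithm. We determine what such a guarantee costs for an arbitrary learner, given i.i.d. data and a bounded loss. Call a learning curve *deterministic* if it almost surely follows a non-random non-increasing function, up to factors $1+o(1)$ in error and sample size and up to an additive resolution term. We seek a conversion that makes the curve deterministic and, from $n$ examples, matches the expected error of the original learner on $n/\lambda_n$ examples. At near-parametric resolution and for non-decreasing $\lambda_n$, this is possible for all learners and all distributions if and only if $\lambda_n/\ln\ln n\to\infty$. If the information in one example, measured against a known reference distribution, has a finite $q$-th moment with $q>1$, then $\lambda_n=1$ suffices, at a resolution depending on $q$. For noise-free problems with curves of order $n^{-\beta}$, $0<\beta<1$, the worst-case price jumps from $1$ to more than any multiple of $\ln\ln n$ as $\beta$ crosses $1-1/q$. The conversion with price $1$ retrains $\exp\tilde O(n^{1/q})$ times. For finite $q$, the exponent $1/q$ is optimal among black-box conversions.

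## 1 Introduction

**Scaling laws from single runs.** Empirical scaling laws plot test error against data size [HNA+17, KMH+20]. Large runs are expensive, so each plotted point usually comes from one data set and one seed. Theory mostly describes the error averaged over infinitely many runs. A measured curve is informative only if a second run would give nearly the same curve.

**Theory: Particular learners.** Hutter [Hut21] studied this issue for a learner that memorizes the labels of countably many features. For every feature distribution, the fluctuations of its time-averaged error are asymptotically negligible against the mean, so one run is enough. He left open which of his findings carry over to learners that generalize.

The cumulative error in his model counts occupied urns, for which a strong law [Kar67] and concentration inequalities [BBO17] are known. Concentration of the error has also been proved for convex least squares and, under curvature conditions, for regularized risk minimization [Cha14, GW17]. In statistical physics and Bayesian inference it is called self-averaging [SST92, Bar21]. These results all use the structure of the learner. Some structure is needed, since a learner could toss a coin to decide whether to look at the data.

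**Theory: Arbitrary learners.** For an arbitrary learner, such as a deep network, one can instead ask whether the randomness of its curve can be removed, and at what cost. Known general constructions have other aims. Confidence boosting [HKLW91] spends several independent samples to control the upper tail of the error. The wrapper of [BDK+22] makes the *expected* curve of any classifier monotone, at the cost of a constant factor in data and an additive $O(\sqrt{\ln n/n})$. Reproducible learners [ILPS22] return the same output on two samples if they share a seed, and that output may still depend on the seed. None of these makes the error of a run follow a non-random curve.

**This work.** We measure the cost by the factor $\lambda_n$ of extra data, which we call the *price*. The table summarizes the results for noise-free problems and curves of order $n^{-\beta}$ with $0<\beta<1$. Here $q\in(1,\infty)$ is a finite moment of the information in one example. For text it suffices that the document length has a finite $q$-th moment.

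| Setting | Worst-case price | Theorems |
|---|---|---|
| No assumption on the data | $\lambda_n$ suffices iff $\lambda_n/\ln\ln n\to\infty$ | 1, 3 |
| $\beta<1-1/q$ | $1$ | 2 |
| $\beta>1-1/q$ | as in the first row | 1, 3 |
| Any $\beta$, black box, compute at most $\exp(n^{1/q}/\ln^3n)$ | as in the first row | 1, 4 |

The upper bounds cover every bounded loss, with or without label noise, and make no assumption on the learner.

The threshold has a simple interpretation. A learner with curve $n^{-\beta}$ makes about $n^{1-\beta}$ errors in total, and the most informative of its $n$ examples can carry about $n^{1/q}$ bits. Determinism is free when the second number is much smaller than the first.

**Tools from earlier work.** Lemma 3 is a reverse hypercontractive inequality for subsampling. It is tensorized with the reverse Minkowski inequality, as in [Bor82, MOS13]. Making an unlikely event likely by a small perturbation is the idea behind strong converses in information theory [AGK76, LHV18] and behind some poisoning attacks [MDM19]. We apply it recursively to our own construction, which forces its good and bad runs together. Section 3 uses the "new better than used" property from reliability theory [BP75]. Section 5 uses the second-moment method of minimax testing [IS03]. An iterated logarithm also appears as a cost in sequential testing [Far64].

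**Contents.** Section 2 defines deterministic curves and their price. Section 3 treats arbitrary distributions, and Section 4 treats data with a finite information moment. Section 5 proves the lower bounds. Section 6 gives three extensions, and Section 7 discusses limitations. Appendix A analyses the validation step, Appendix B proves the subsampling inequality, and Appendix C lists notation.

## 2 Setup

**Data and learners.** Examples $z_1,z_2,\dots$ are drawn i.i.d. from an unknown distribution $P$ on a measurable space $\mathcal Z$. A predictor $h\in\mathcal H$ suffers loss $\ell(h,z)\in[0,1]$. A *learner* $A$ maps a finite sequence of examples and a seed $\omega$ to a predictor. The seed is drawn once per run, independently of the data, and may be an infinite sequence of random numbers. All maps are jointly measurable. The notation $\tilde O$ hides a fixed power of $\ln n$.

**Error.** The error of a predictor is its excess test loss
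$$\mathsf E(h):=\mathbb E_z\,\ell(h,z)-\inf_{h'}\mathbb E_z\,\ell(h',z)\in[0,1].$$
A problem is *noise-free* if the infimum is $0$. The learning curve of a run, the expected curve, and the time-averaged curve are
$$\mathsf E_n(A):=\mathsf E(A(z_{1:n};\omega)),\qquad \epsilon_n(A):=\mathbb E[\mathsf E_n(A)],\qquad \overline{\mathsf E}_N(A):=\frac1N\sum_{n=1}^N\mathsf E_n(A).$$

**Deterministic curves.** Let $\lambda_n\ge1$ and $r_n\ge0$. A learner $B$ is a *steady version* of $A$ on $P$, with *price* $\lambda_n$ and *resolution* $r_n$, if there is a non-random non-increasing function $\phi:(0,\infty)\to[0,1]$ such that, for every $c>1$,
$$\tfrac1c\,\phi(cn)-r_n\ \le\ \mathsf E_n(B)\ \le\ c\,\phi(n/c)+r_n\qquad\text{almost surely for all large }n,\tag{D}$$
$$\phi(cn)\ \le\ c\,\epsilon_k(A)\qquad\text{for all large }n\text{ and all }1\le k\le n/\lambda_n.\tag{C}$$

Condition (D) says that the curve of $B$ is deterministic. If $\phi$ is asymptotic to a power law and $r_n=o(\phi(n))$, it means $\mathsf E_n(B)/\phi(n)\to1$ almost surely. Condition (C) says that $B$ competes with $A$. Price $1$ means that no data is lost to first order.

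The function $\phi$ depends on $P$, but we ask one learner $B$ to work for many $P$. So $B$ cannot simply aim at a curve fixed in advance.

**Time averages.** For the time-averaged error, the slack in the sample size disappears, however irregular $\phi$ is. Put $\bar\phi(N):=\frac1N\int_0^N\phi$.

**Lemma 1.** *If (D) holds, then almost surely*
$$\overline{\mathsf E}_N(B)=(1+o(1))\,\bar\phi(N)+O\Big(\tfrac1N\big(1+\textstyle\sum_{n\le N}r_n\big)\Big).$$

*Proof.* Let $\Phi=N\bar\phi(N)$. Monotonicity gives $\sum_{n\le N}\phi(n/c)\le c\Phi$ and $\sum_{n\le N}\phi(cn)\ge\Phi/c-1$. Hence $\sum_{n\le N}\mathsf E_n(B)$ lies between $c^{-2}\Phi$ and $c^2\Phi$, up to $\sum_{n\le N}r_n$ and a finite random constant depending on $c$. If $\Phi\to\infty$, let $c\downarrow1$ along a sequence. Otherwise take $c=2$. ∎

For noise-free 0-1 loss, Lévy's conditional Borel–Cantelli lemma gives the same formula for the fraction of online prediction mistakes. This is the quantity studied in [Hut21].

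**Noise and loss function.** Our resolution depends on how accurately predictors can be compared on held-out data. Suppose there are a function $\ell^*:\mathcal Z\to[0,1]$ with mean $\inf_h\mathbb E\,\ell(h,z)$ and constants $V<\infty$, $\kappa\in[0,1]$ such that
$$\mathbb E\big(\ell(h,z)-\ell^*(z)\big)^2\le V\,\mathsf E(h)^\kappa\quad\text{for all }h.\qquad\text{Put }\ \beta_0:=\frac1{2-\kappa}.\tag1$$
This is the usual Bernstein condition, and $n^{-\beta_0}$ is the corresponding parametric rate.

Condition (1) always holds with $\beta_0=\frac12$, by taking $\kappa=0$ and $\ell^*$ constant. It holds with $\beta_0=1$ for noise-free problems, and for square loss on $[0,1]$ when $\mathcal H$ contains the regression function. Our learners do not need to know $\ell^*$, $V$ or $\kappa$.

**Lists.** Both constructions first produce a list of predictors. The following lemma, proved in Appendix A, lets us argue as if their true errors were known.

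**Lemma 2.** *Suppose a rule computes, from $z_{1:n}$ and a seed, predictors $h_1,\dots,h_{M_n}$, where $M_n$ is non-random and non-decreasing. Let*
$$W_n=\min_{I\in\mathcal I_n}\max_{i\in I}\mathsf E(h_i)$$
*for a fixed non-empty family $\mathcal I_n$ of non-empty index sets. There is a learner $B$, depending only on the rule, the families $\mathcal I_n$ and the loss, with the following property. Let $\phi:(0,\infty)\to[0,1]$ be non-random and non-increasing, and suppose that for every $c>1$*
$$\phi(cn)\le W_n\le\phi(n/c)\qquad\text{almost surely for all large }n.\tag2$$
*Then $B$ satisfies (D) with $r_n=(\ln(nM_n)/n)^{\beta_0}\ln^3n$.*

## 3 Arbitrary Data Distributions

**Theorem 1.** *Let $\lambda_n\ge1$ be non-decreasing with $\lambda_n/\ln\ln n\to\infty$. For every learner $A$ there is a learner $B$ that is a steady version of $A$ on every distribution $P$, with price $\lambda_n$ and resolution $\tilde O(n^{-\beta_0})$. Up to time $n$, it calls $A$ at most $n^2$ times.*

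**The idea.** A natural attempt is to train on disjoint blocks and return the predictor of median error. This fails if the law of the error has a gap at its median. We use waiting times instead. Whatever $A$ and $P$ are, the time until some stretch of data yields error at most $t$ has an exponential tail on the scale of its mean.

**The algorithm.** For each integer interval $(a,b]$, $0\le a<b$, train $h_{a,b}:=A(z_{a+1:b};\omega_{a,b})$ with its own independent seed. Call the interval *$t$-good* if $\mathsf E(h_{a,b})\le t$. For real $x\ge L$, let $W(x,L)$ be the least $t$ such that $(0,x]$ contains $L$ disjoint $t$-good intervals. This is a minimum of maxima of errors, and it is non-increasing in $x$.

For $2^i\le n<2^{i+1}$ put $L_n:=L^{(i)}$, where
$$L^{(0)}=1,\qquad L^{(i)}=\min\{L^{(i-1)}+1,\ g_i\},\qquad g_i=\Big\lceil\sqrt{\lambda_{2^i}\ln(i+2)}\Big\rceil.$$
This sequence is non-decreasing, and $\min\{i/2,\,g_{\lceil i/2\rceil}\}\le L^{(i)}\le g_i$. Hence
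$$L^{(i)}/\ln i\to\infty\qquad\text{and}\qquad L_n/\lambda_n\to0.$$
Let $B$ be the learner of Lemma 2 for $W_n:=W(n,L_n)$. The list has at most $n^2$ members, which gives the stated resolution. It remains to prove (2) and (C).

**Renewal structure.** Fix $t\in[0,1]$. Let $\tau$ be the first right endpoint of a $t$-good interval, and put $\bar\tau(t):=\mathbb E\tau$. The function $\bar\tau$ is non-increasing. Disjoint stretches of time use independent data and seeds, so
$$\mathbb P[\tau>a+b]\le\mathbb P[\tau>a]\,\mathbb P[\tau>b]\qquad\text{for integers }a,b\ge0.$$
Thus either $\tau=\infty$ almost surely or $\bar\tau(t)<\infty$. In the second case Markov's inequality gives $\mathbb P[\tau>\lfloor2\bar\tau\rfloor]\le\frac12$, and therefore $\mathbb P[\tau>2i\bar\tau]\le2^{-i}$ for all $i\in\mathbb N$.

Choosing intervals greedily by earliest right endpoint maximizes the number of disjoint ones. The chosen endpoints are stopping times, after each of which the process starts afresh. Hence
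$$W(x,L)\le t\iff\tau_1+\dots+\tau_L\le x,$$
where the $\tau_i$ are independent copies of $\tau$.

The variables $\tau_i/\bar\tau$ have mean $1$ and a universal exponential tail bound. By Bernstein's inequality for sub-exponential variables [Ver18, Thm. 2.8.1], for each $c>1$ there is $a_c>0$, depending only on $c$, with
$$\mathbb P\big[\tau_1+\dots+\tau_L\notin[L\bar\tau/c,\ cL\bar\tau]\big]\le2e^{-a_cL}.\tag3$$

**The curve.** Define the non-increasing function
$$\psi(y):=\inf\{t\in[0,1]:\bar\tau(t)\le y\},\qquad\inf\emptyset:=1.$$
If $t>\psi(x/(cL))$, then $cL\bar\tau(t)\le x$, and (3) bounds $\mathbb P[W(x,L)>t]$. If $t<\psi(cx/L)$, then $L\bar\tau(t)/c>x$, and (3) bounds $\mathbb P[W(x,L)\le t]$. The latter probability is zero when $\bar\tau(t)=\infty$. Monotone limits in $t$ give
$$\mathbb P\Big[\psi\big(\tfrac{cx}L\big)\le W(x,L)\le\psi\big(\tfrac x{cL}\big)\Big]\ge1-4e^{-a_cL}.\tag4$$

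Apply (4) with $L=L^{(i)}$ at the points $x=2^ic^l$, $0\le l\le\lceil1/\log_2c\rceil$. The failure probabilities are summable over $i$, because $L^{(i)}/\ln i\to\infty$. By Borel–Cantelli and monotonicity in $x$, almost surely for all large $n$,
$$\psi(c^2n/L_n)\le W_n\le\psi\big(n/(c^2L_n)\big).$$

Let $U(x):=\max_{n\le x}n/L_n$, with $U(x)=0$ for $x<1$. Going back $d\ge1$ dyadic blocks divides $n$ by at least $2^{d-1}$ and lowers $L_n$ by at most $d$. Since $L_n\to\infty$, it follows that $U(yn)\sim yn/L_n$ for every fixed $y>0$. So the non-increasing function $\phi:=\psi\circ U$ satisfies (2) with $c^3$ in place of $c$. As $c>1$ was arbitrary, (2) holds.

**The price.** Let $k\le n/\lambda_n$ and $t=c\,\epsilon_k(A)$. We may assume $t<1$. By Markov's inequality, each of the independent intervals $(0,k],(k,2k],\dots$ is $t$-good with probability at least $1-1/c$. For large $n$, uniformly in $k$,
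$$\bar\tau(t)\le\frac k{1-1/c}\le\frac n{L_n}\le U(n).$$
Hence $\phi(cn)\le\phi(n)\le t$. This is (C), and Theorem 1 is proved. ∎

## 4 Data with a Finite Information Moment

**Information in an example.** Let $\mu$ be a probability distribution on $\mathcal Z$ from which the learner can sample. For $1<q\le\infty$, let $\mathcal P_q(\mu)$ be the set of all $P\ll\mu$ with
$$\ln_+\frac{dP}{d\mu}\in L^q(P).$$
Here are three examples.

- *Documents.* For strings over a finite alphabet $\Sigma$, take $\mu(z)=2^{-|z|-1}|\Sigma|^{-|z|}$. Every $P$ whose string length has a finite $q$-th moment lies in $\mathcal P_q(\mu)$.
- *Finitely many labels.* Suppose unlabelled features can be sampled freely, and let $\mu$ attach a uniformly random label. Every labelling rule, noisy or not, gives a member of $\mathcal P_\infty(\mu)$. The feature space is arbitrary.
- *Bounded densities.* Every bounded density on a cube lies in $\mathcal P_\infty(\mu)$ for uniform $\mu$.

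**Theorem 2.** *Fix $\mu$ and $1<q\le\infty$. For every learner $A$ there is a learner $B$ that is a steady version of $A$ on every $P\in\mathcal P_q(\mu)$, with price $1$ and resolution $\tilde O(n^{-\beta_0(1-1/q)})$. Up to time $n$, it calls $A$ at most $\exp\tilde O(n^{1/q})$ times. Its curve $\phi$ also satisfies, for every $c>1$,*
$$\phi(cn)\le\mathsf E_n(A)\qquad\text{almost surely for all large }n.\tag5$$

**Perturbed subsamples.** Let $1\le k<N$ and $S\in\mathcal Z^N$. A *perturbed subsample* $\tilde S\in\mathcal Z^k$ is made in two steps. First draw $k$ entries of $S$ in random order without replacement. Then replace each, independently with probability $1/N$, by a fresh draw from $\mu$. Write $Tf(S):=\mathbb E[f(\tilde S)\mid S]$. The following inequality is proved in Appendix B.

**Lemma 3.** *Suppose $P\le K\mu$. Put $m=N-k$ and $s=m/(48N\ln(KN))$. For every measurable $f:\mathcal Z^k\to[0,1]$,*
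$$\mathbb E_{P^N}\big[(Tf+e^{-m/6})^{-s}\big]\cdot\mathbb E_{P^k}[f]\le3.$$

So if an event is not too rare for fresh samples of size $k$, then repeated perturbation of a typical, slightly larger sample will produce it.

**The algorithm.** Using Lemma 3 once would let us match the lucky runs of $A$. The resulting learner could have lucky runs of its own, so its error need not be deterministic. We therefore use the lemma at every scale, each time on the whole list built at the previous scale. For $j\ge1$ put
$$n_j:=j+\big\lceil e^{j^{1/4}}\big\rceil,\qquad R_j:=\big\lceil\exp(j^5n_j^{1/q})\big\rceil.$$
Then $j\sim\ln^4n_j$ and $n_j-n_{j-1}\sim n_j/(4j^{3/4})$. For $S\in\mathcal Z^{n_j}$, the random list $\mathcal L_j(S)$ consists of

1. the predictors $A(S_{1:k};\omega)$ for $1\le k\le n_j$, with one fresh seed $\omega$;
2. if $j\ge2$, the lists $\mathcal L_{j-1}(\tilde S)$ for $R_j$ independent perturbed subsamples $\tilde S$ of size $n_{j-1}$, each built with fresh randomness.

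Let $W^{(j)}$ be the smallest error in $\mathcal L_j(z_{1:n_j})$, and put $W_n:=W^{(j)}$ for $n_j\le n<n_{j+1}$. Let $B$ be the learner of Lemma 2. From $|\mathcal L_j|=n_j+R_j|\mathcal L_{j-1}|$ we get $\ln|\mathcal L_j|=O(j^6n_j^{1/q})$. This gives the stated resolution and number of calls.

**Each scale catches up with the previous one.** Define the low quantile
$$t_j:=\min\{t:\mathbb P[W^{(j)}\le t]\ge j^{-2}\},\qquad\text{so that}\qquad\mathbb P[W^{(j)}<t_j]\le j^{-2}.\tag6$$
We claim that for all large $j$,
$$\mathbb P[W^{(j)}>t_{j-1}]\le2j^{-2}.\tag7$$

Let $N=n_j$, $k=n_{j-1}$ and $b=j^4N^{1/q}$. Let $P'$ be $P$ conditioned on $\ln(dP/d\mu)\le b$. By Markov's inequality the excluded set has probability $O(1/(j^4N))$. For $q=\infty$ it is null once $j$ is large. Hence $P'\le K\mu$ with $K=2e^b$, and samples of size at most $N$ from $P$ and $P'$ are within $O(j^{-4})$ in total variation.

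For $S\in\mathcal Z^k$, let $f(S)$ be the probability that $\mathcal L_{j-1}(S)$ contains a predictor of error at most $t_{j-1}$. Errors are still measured under $P$. By the definition of $t_{j-1}$, the mean of $f$ under $P'^k$ is at least $\frac12j^{-2}$ for large $j$.

Apply Lemma 3 to $P'$, use Markov's inequality, and return to $P$. With probability at least $1-j^{-2}-O(j^{-4})$,
$$Tf(z_{1:N})\ge e^{-x}-e^{-m/6},\qquad x:=\frac{\ln(6j^4)}s=O\big(j^{19/4}N^{1/q}\ln j\big).$$
Since $q>1$, we have $x=o(m)$, so the right side is at least $\frac12e^{-x}$ for large $j$.

Given the data, each of the $R_j$ sublists reaches level $t_{j-1}$ independently with probability $Tf(z_{1:N})$. Since $x=o(\ln R_j)$, all of them fail with probability at most $\exp(-R_je^{-x}/2)=o(j^{-2})$. This proves (7).

**The curve.** By (7) and the definition of $t_j$, the sequence $t_j$ is non-increasing from some index $j_1$ on. Put $\phi(x):=t_j$ for $n_j\le x<n_{j+1}$ and $j\ge j_1$, and $\phi(x):=1$ for $x<n_{j_1}$. By (6), (7) and Borel–Cantelli,
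$$t_j\le W^{(j)}\le t_{j-1}\qquad\text{almost surely for all large }j.\tag8$$
Since $n_{j+1}/n_j\to1$, this implies (2), and hence (D).

**The price.** For large $n$ we have $\phi(cn)=t_j$ for some $j$ with $n_j\ge n$. The list $\mathcal L_j(z_{1:n_j})$ contains a whole run of $A$ up to time $n_j$. So (6) gives
$$\mathbb P\Big[\min_{k\le n_j}\mathsf E_k(A)<t_j\Big]\le j^{-2}.$$
Therefore $\epsilon_k(A)\ge(1-j^{-2})t_j$ for all $k\le n_j$, which yields (C). Borel–Cantelli yields (5). Theorem 2 is proved. ∎

## 5 Lower Bounds

For noise-free problems, the resolution in Theorem 2 is negligible against $n^{-\beta}$ when $\beta<1-1/q$. On the other side of this threshold, the full price of Theorem 1 is needed.

**Theorem 3.** *Let $0<\beta<1$. There are a countable space $\mathcal Z$, a $\{0,1\}$-valued loss, a reference distribution $\mu$, a family $\mathcal F$ of noise-free distributions and a learner $A$ such that:*

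1. *$\epsilon_n(A)=\Theta(n^{-\beta})$ on each $P\in\mathcal F$.*
2. *$\mathcal F\subseteq\mathcal P_q(\mu)$ whenever $\beta>1-1/q$.*
3. *If one learner is a steady version of $A$ on every $P\in\mathcal F$, with non-decreasing price $\lambda_n$ and resolution $O(n^{-\beta})$, then $\lambda_n/\ln\ln n\to\infty$.*

**A toy model with books.** We extend the model of [Hut21] by rare examples that reveal many labels at once. For $j\ge1$ put
$$\theta_j:=\tfrac12(2^\beta-1)2^{-\beta j},\qquad\pi_j:=2^{-j-1},\qquad b_j:=\lceil j\,2^{(1-\beta)j}\rceil.$$
Both $(\theta_j)$ and $(\pi_j)$ sum to $\frac12$. *Topic* $j$ has $b_j$ features, with label vector $y_j\in\{0,1\}^{b_j}$. An example is one of the following:

- a feature of topic $j$ with its label, with probability $\theta_j/b_j$ for each feature;
- *book* $j$, which displays all of $y_j$, with probability $\pi_ju_j$;
- *blank* $j$, with probability $\pi_j(1-u_j)$.

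A predictor labels all features. It suffers 0-1 loss on labelled features and no loss on books or blanks. Its error therefore depends on $y$ but not on $u$. The family $\mathcal F$ allows every $y$ and every $u\in(0,\frac12]^{\mathbb N}$ with $\inf_ju_j>0$.

Let $\mu$ be the same model with $u_j=\frac12$ and with all labels redrawn uniformly for each example. Then $dP/d\mu\le2^{b_j}$ on book $j$, and $dP/d\mu\le2$ on features and blanks. Since $\sum_j\pi_jb_j^q<\infty$ when $q(1-\beta)<1$, part 2 holds.

The learner $A$ memorizes every label it has seen, in books or otherwise, and guesses the rest by fair coins. Its expected curve is
$$\epsilon_k(A)=\tfrac12\sum_j\theta_j\big(1-\pi_ju_j-\theta_j/b_j\big)^k\le\sum_j\theta_je^{-k\pi_ju_j}.\tag9$$
The term with $2k\le2^j<4k$ gives a lower bound of order $k^{-\beta}$. The inequality $e^{-x}\le\min\{1,1/x\}$ gives a matching upper bound. This proves part 1.

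**The idea.** A learner that competes with $A$ must use book $j$ once it has seen $O(\ln j)$ copies. Among many topics, however, some will by chance show a clearly wrong book frequency at that time. A deterministic curve must ignore such deviations. A bounded number of them leads from the true frequency down to zero, so the learner must in effect ignore the book.

**A prior.** Suppose $B$ is as in part 3, and $\lambda_N\le C_0\ln\ln N$ for infinitely many $N$. For a constant $D\ge1$ to be chosen, put
$$n_j:=\lceil D\,2^j\ln j\rceil\quad(j\ge2),\qquad H:=\lceil2D\rceil.$$
Draw all labels uniformly, and draw each $u_j$ uniformly from $\{1,\dots,H\}/(2H)$, all independently. From now on $\mathbb P$ and $\mathbb E$ include this prior. Define
$$X_j:=\min\{1,\ \overline{\mathsf E}_{n_j}(B)/\theta_j\},\qquad a_j:=\mathbb E[X_j\mid y,u].$$

Fix $(y,u)$. Since $n_j^{-\beta}=o(\theta_j)$, Lemma 1 gives $X_j-\min\{1,\bar\phi(n_j)/\theta_j\}\to0$ almost surely. By bounded convergence, the same holds with $a_j$ in place of $X_j$. In particular,
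$$\Delta_J:=\sup_{j>J}|X_j-a_j|\to0\qquad\text{almost surely.}\tag{10}$$

**Competing with $A$ forces a small error.** Call $j$ *cheap* if $\lambda_{n_j}\le l_j:=\lceil2C_0\ln j\rceil$. For infinitely many $J$, every $j\in(J,2J]$ is cheap. To see this, take a large $N$ with $\lambda_N\le C_0\ln\ln N$, and the largest $J$ with $n_{2J}\le N$. Then $\ln\ln N\le2\ln J$, and $\lambda$ is non-decreasing.

Fix $(y,u)$, let $j$ be cheap and large, and put $k_j:=n_j/l_j$. Condition (C) with $c=2$ and $n=kl_j$ gives $\phi(2kl_j)\le2\epsilon_k(A)$ for $1\le k\le k_j$. Hence
$$\bar\phi(n_j)\le Y_j:=\frac4{k_j}\Big(1+\sum_{k\le k_j}\epsilon_k(A)\Big).$$
So $(a_j-Y_j/\theta_j)_+\to0$ along cheap $j$, for every $(y,u)$. By bounded convergence this also holds in expectation.

Each $u_i$ is stochastically larger than a uniform variable on $[0,\frac12]$. By (9), the prior mean of $\epsilon_k(A)$ is at most
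$$\sum_i\theta_i\min\Big\{1,\frac2{k\pi_i}\Big\}\le C_\beta k^{-\beta},$$
where $C_\beta$ does not depend on $H$. Thus $\mathbb EY_j\le C'_\beta k_j^{-\beta}$. For large $j$ we have $k_j\ge D2^j/(3C_0)$. We can therefore choose $D$, depending only on $\beta$ and $C_0$, so that $\mathbb EY_j\le\theta_j/4$. Then
$$\mathbb EX_j=\mathbb Ea_j\le\tfrac14+o(1)\qquad\text{along cheap }j.\tag{11}$$

**Without the book the error is large.** For $v=0,\dots,H$, let $x_j(v)$ be the mean of $X_j$ when $u_j$ is set to $v/(2H)$ and everything else is drawn as before. This also makes sense for $v=0$, because $X_j$ is a function of $y$, the first $n_j$ examples and the seed.

The variable $X_j$ is at least the time-averaged fraction of wrong labels in topic $j$. If $v=0$, a given label of that topic is still unseen at time $n_j$ with probability at least $1-n_j\theta_j/b_j=1-o(1)$. An unseen label is a fair coin independent of everything the learner has observed. Hence
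$$x_j(0)\ge\tfrac12-o(1).\tag{12}$$

**Determinism forces insensitivity.** Fix $v\in\{1,\dots,H\}$. Let $Q_j$ be the law in which $u_j=v/(2H)$, but the first $n_j$ examples are generated as if $u_j=(v-1)/(2H)$. Its density with respect to $\mathbb P$ is
$$\Lambda_j=H\,\mathbf 1\big[u_j=\tfrac v{2H}\big]\prod_{t\le n_j}\big(1+g_j(z_t)\big).$$
Here $g_j=-1/v$ on book $j$, $g_j=1/(2H-v)$ on blank $j$, and $g_j=0$ elsewhere.

Given any $(y,u)$ with $u_j=v/(2H)$, the function $g_j$ has mean $0$ and second moment at most $\pi_j/H$. Moreover $g_ig_j=0$ for $i\ne j$, and $n_j\pi_j\le D\ln j$. Therefore
$$\mathbb E\Lambda_j=1,\qquad\mathbb E[\Lambda_i\Lambda_j]=1\quad(i\ne j),\qquad\mathbb E\Lambda_j^2\le He^{n_j\pi_j/H}\le H\sqrt j.$$
So the average $\bar\Lambda_J:=\frac1J\sum_{J<j\le2J}\Lambda_j$ has mean $1$ and variance at most $H\sqrt{2J}/J\to0$.

Under $Q_j$, the mean of $X_j$ is $x_j(v-1)$, while the mean of $a_j$ is $x_j(v)$. By (10) and $\Delta_J\le1$,
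$$\frac1J\sum_{J<j\le2J}|x_j(v)-x_j(v-1)|\ \le\ \mathbb E[\bar\Lambda_J\Delta_J]\ \le\ \mathbb E\Delta_J+\mathbb E|\bar\Lambda_J-1|\ \to\ 0.$$
This holds for each of the $H$ values of $v$. Since $\mathbb EX_j=\frac1H\sum_{v=1}^Hx_j(v)$, inequality (12) gives
$$\frac1J\sum_{J<j\le2J}\mathbb EX_j\ge\tfrac12-o(1).$$
This contradicts (11) and proves Theorem 3. ∎

The proof uses (D) only through Lemma 1. So the price does not drop if only the time-averaged curve has to be deterministic.

**The cost in compute.** A *black-box wrapper* is a fixed randomized procedure that sees the data and accesses $A$ only by calling it. The constructions in Theorems 1 and 2 are of this kind. For such wrappers, the exponential cost in Theorem 2 is necessary.

**Theorem 4.** *Let $0<\beta<1$ and $1<q<\infty$. There are a space $\mathcal Z$, a $\{0,1\}$-valued loss, a reference distribution $\mu$, and a family of pairs $(A,P)$ with $P\in\mathcal P_q(\mu)$ noise-free and $\epsilon_n(A)=\Theta(n^{-\beta})$, for which the following holds. Suppose a black-box wrapper passes at most $\exp(n^{1/q}/\ln^3n)$ examples in total to $A$ up to time $n$, for all large $n$. If it yields a steady version for every pair, with non-decreasing price $\lambda_n$ and resolution $O(n^{-\beta})$, then $\lambda_n/\ln\ln n\to\infty$.*

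*Proof.* Let book $j$ display a password $w_j\in\{0,1\}^{d_j}$ in place of $y_j$, where $d_j:=\lceil2^{j/q}/j^2\rceil$. Let $\mu$ draw passwords uniformly. Then $\sum_j\pi_jd_j^q<\infty$, so $P\in\mathcal P_q(\mu)$.

The learner $A=A_{w,y}$ outputs the true labels of topic $j$ if its input contains book $j$ with the correct password. Otherwise it outputs fair coins on that topic. Formula (9) holds without the term $\theta_j/b_j$, so $\epsilon_n(A)=\Theta(n^{-\beta})$.

Add independent uniform passwords to the prior, and condition on them along with $y$. Since $A_{w,y}$ does not depend on $u$, the proof of Theorem 3 is unchanged except for (12).

To prove (12), set $u_j=0$ and compare with a run in which $A$ never accepts password $j$. That run is independent of $w_j$. By time $n_j$, it submits $w_j$ with probability at most
$$2^{-d_j}\exp\big(n_j^{1/q}/\ln^3n_j\big)\to0.$$
Otherwise the two runs coincide up to time $n_j$. In the modified run, the unseen labels of topic $j$ are again independent fair coins, so (12) follows. ∎

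## 6 Extensions

Throughout this section we assume the setting of Theorem 2 and use the notation of Section 4.

**Removing the slack in sample size.** Condition (D) allows a sudden drop of the curve to occur at a slightly random time. This can be avoided if we allow *mixture predictors*, which answer each test example with a randomly drawn component. The error of a mixture is the weighted mean of the errors of its components.

At time $n$, let $\mathcal L_j$ be the list used by $B$, and put $w=\lceil\ln^2n\rceil$. Select one predictor from each of $\mathcal L_j,\dots,\mathcal L_{j-w}$ as in Appendix A. The union bound there absorbs the extra lists. Mix these predictors with probabilities $p_d\propto e^{-d/\ln n}$ for $0\le d\le w$, and put $\phi^*_n:=\sum_dp_dt_{j-d}$. Then
$$\sum_dp_d\,t_{j-d-1}\le e^{1/\ln n}\phi^*_n+p_w,\qquad p_w\le1/n.$$
By (8), the error of the mixture is almost surely
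$$(1+o(1))\,\phi^*_n+\tilde O\big(n^{-\beta_0(1-1/q)}\big).$$
Since $n_{j-w}/n\to1$, the non-random number $\phi^*_n$ lies between $\phi(cn)$ and $\phi(n/c)$ for large $n$. So the instantaneous error is deterministic without any shift in $n$, and no data is lost to first order.

**Countably many learners at once.** Let $A_1,A_2,\dots$ be any countable family, for instance all architectures and optimizers with rational hyperparameters. Let the seed of $A$ choose $A_i$ with probability $2^{-i}$. An almost sure event stays almost sure given this choice, so (5) holds for every $A_i$. Thus each $P\in\mathcal P_q(\mu)$ has a non-random curve $\phi$ that eventually bounds almost every run of every $A_i$ from below, in the sense of (5). A single learner follows that curve on all these distributions, in the sense of (D).

**Fluctuating learners can be improved.** Suppose $\epsilon_n:=\epsilon_n(A)\sim Cn^{-\beta}$ with $C>0$ and $0<\beta<\beta_0(1-1/q)$. Suppose also that, for some $\eta>0$ and all large $n$,
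$$\mathbb E|\mathsf E_n(A)-\epsilon_n|\ge2\eta\,\epsilon_n.$$
By (5), $\mathbb P[\mathsf E_n(A)<\phi(cn)]\to0$. Hence
$$\eta\,\epsilon_n\le\mathbb E\big(\epsilon_n-\mathsf E_n(A)\big)_+\le\big(\epsilon_n-\phi(cn)\big)_++o(\epsilon_n),$$
so $\phi(cn)\le(1-\eta+o(1))\epsilon_n$. Applying (D) and letting $c\downarrow1$ gives
$$\limsup_n\mathsf E_n(B)/\epsilon_n(A)\le1-\eta\qquad\text{almost surely.}$$
In this regime, persistent run-to-run scatter around a power law shows that its leading constant can be improved.

## 7 Discussion

**Summary.** Hutter's conclusion that one run is enough can be obtained for every learner with a bounded loss, after a conversion and up to an explicit resolution. With no assumption on the data, the necessary and sufficient condition on the price is $\lambda_n/\ln\ln n\to\infty$. With a finite information moment, price $1$ is possible. For noise-free power laws the two regimes meet at $\beta=1-1/q$, and a black-box wrapper can reach the cheaper regime only with superpolynomial compute.

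**Limitations.** The theorems concern converted learners. They do not show that an unmodified neural network has a deterministic curve, and they do not explain why curves are power laws. They are asymptotic, assume i.i.d. data and a bounded loss, and make no claim of determinism for errors below the resolution. We prove sharpness of the threshold only for noise-free problems, and we leave the case $\beta=1-1/q$ open. The learner of Theorem 2 is not practical.

**Applications.** The lower bounds identify what can make scaling curves irreproducible: rare examples that unlock a fixed share of the remaining error. They also show that a cheap conversion with price $1$ must use some property of the learner or the data beyond an information moment. Finding such a property for gradient-trained networks is a natural next step.

## References

[AGK76] R. Ahlswede, P. Gács, and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete*, 34, 1976.

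[Bar21] J. Barbier. Overlap matrix concentration in optimal Bayesian inference. *Information and Inference*, 10, 2021.

[BBO17] A. Ben-Hamou, S. Boucheron, and M. I. Ohannessian. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli*, 23, 2017.

[BDK+22] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. Monotone learning. *COLT*, 2022. arXiv:2202.05246.

[Bor82] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180, 1982.

[BP75] R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[Cha14] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 42, 2014.

[Far64] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 35, 1964.

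[GW17] S. van de Geer and M. J. Wainwright. On concentration for (regularized) empirical risk minimization. *Sankhya A*, 79, 2017.

[HKLW91] D. Haussler, M. Kearns, N. Littlestone, and M. K. Warmuth. Equivalence of models for polynomial learnability. *Information and Computation*, 95, 1991.

[HNA+17] J. Hestness et al. Deep learning scaling is predictable, empirically. arXiv:1712.00409, 2017.

[Hut21] M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.

[ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[IS03] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[Kar67] S. Karlin. Central limit theorems for certain infinite urn schemes. *J. Math. Mech.*, 17, 1967.

[KMH+20] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

[LHV18] J. Liu, R. van Handel, and S. Verdú. Second-order converses via reverse hypercontractivity. arXiv:1812.10129, 2018.

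[MDM19] S. Mahloujifar, D. I. Diochnos, and M. Mahmoody. The curse of concentration in robust learning: evasion and poisoning attacks from concentration of measure. *AAAI*, 2019.

[MOS13] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 23, 2013. arXiv:1108.1210.

[SST92] H. S. Seung, H. Sompolinsky, and N. Tishby. Statistical mechanics of learning from examples. *Phys. Rev. A*, 45, 1992.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Selecting from a List

We prove Lemma 2. The behaviour of $B$ for small $n$ is irrelevant.

**The learner.** Put $v=\lceil n/\ln n\rceil$ and $n'=n-v$. Build the list from $z_{1:n'}$, and compute the average loss of each member on the remaining $v$ examples. Apply the min-max operation given by $\mathcal I_{n'}$ to these averages, and output a member $\hat h$ that attains the resulting value.

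**Accuracy of the comparison.** Let $\hat{\mathsf E}(h)$ be the held-out average of $\ell(h,\cdot)-\ell^*$. Subtracting $\ell^*$ shifts all averages equally, so it does not affect the choice of $\hat h$. The held-out examples are independent of the list.

Put $y=\ln(2n^2M_n)/v$. By Bernstein's inequality, (1) and a union bound, with probability at least $1-n^{-2}$ all members satisfy
$$|\hat{\mathsf E}(h)-\mathsf E(h)|\le\sqrt{2Vy\,\mathsf E(h)^\kappa}+2y.$$
By Borel–Cantelli this holds almost surely for all large $n$.

Let $\gamma=1/\ln n$. If the square root exceeds $\gamma\mathsf E(h)$, then $\mathsf E(h)^{2-\kappa}\le2Vy/\gamma^2$, so the square root is at most $(2Vy)^{\beta_0}/\gamma$. In either case
$$|\hat{\mathsf E}(h)-\mathsf E(h)|\le\gamma\,\mathsf E(h)+\xi,\qquad\xi:=(2Vy)^{\beta_0}\ln n+2y.\tag{13}$$
When $r_n\ge1$, the inequalities in (D) are trivial. Along the remaining $n$ we have $y\to0$ and $\xi=O(r_n/\ln n)$.

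**Conclusion.** The min-max operation is monotone and commutes with increasing affine maps. So (13) gives $|\hat{\mathsf E}(\hat h)-W_{n'}|\le\gamma W_{n'}+\xi$. Applying (13) once more to $\hat h$ gives
$$\mathsf E(\hat h)=(1+O(\gamma))\,W_{n'}+O(\xi).$$
Since $n'/n\to1$, condition (2) with $\sqrt c$ implies (D) with $c$. ∎

## B The Subsampling Inequality

We prove Lemma 3. Put
$$\delta=\frac m{2N},\qquad\rho=\frac1N,\qquad a=6\ln(KN),\qquad\text{so that}\qquad s=\frac\delta{4a}.$$
Since $K\ge1$ and $N\ge2$, we have $a>4$, $\delta\le\frac12$ and $s\le\delta/16$. We may assume that $f$ is bounded below by a positive constant. Otherwise, replace $f$ by $\max\{f,\varepsilon\}$ and let $\varepsilon\downarrow0$ at the end.

**A scalar inequality.** For every $g>0$,
$$\big(\delta+(1-\delta)g\big)^{-s}+(1-\delta)g^s\le2-\delta+ge^{-a/2}.\tag{14}$$
If $g>e^a$, the left side is at most $1+\sqrt g\le1+ge^{-a/2}$.

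Otherwise write $g=e^v$ with $v\le a$, and let $\chi(v)=\ln(\delta+(1-\delta)e^v)$. At $v=0$ the left side of (14) equals $2-\delta$. Its derivative in $v$ is
$$s(1-\delta)\big(e^{sv}-e^{v-(1+s)\chi(v)}\big),$$
which has the sign of $(1+s)\chi(v)-(1-s)v$.

- For $v\le0$, Jensen's inequality gives $\chi(v)\ge(1-\delta)v$. Since $(1+s)(1-\delta)\le1-s$, the derivative is non-negative.
- For $0\le v\le a$, note that $\chi(a)\le a-\delta/2=(1-2s)a$. As $\chi$ is convex and $\chi(0)=0$, we get $\chi(v)\le(1-2s)v$. So the derivative is non-positive.

The maximum over $v\le a$ is therefore $2-\delta$, which proves (14).

**One example.** Let $g:\mathcal Z\to(0,\infty)$ be bounded with $\mathbb E_Pg^s=1$, and put
$$\Gamma(z):=\delta+(1-\delta)\Big[(1-\rho)g(z)+\rho\int g\,d\mu\Big].$$
We claim that
$$\mathbb E_P\Gamma^{-s}\le C:=(1-\rho)^{-s}(1+1/N).\tag{15}$$
If $\mathbb E_Pg\ge2KN$, then $\int g\,d\mu\ge2N$, so $\Gamma\ge1$ and (15) holds. Otherwise, integrating (14) gives
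$$\mathbb E_P\big(\delta+(1-\delta)g\big)^{-s}\le1+2KN\,e^{-a/2}\le1+1/N.$$
Since $\Gamma\ge(1-\rho)(\delta+(1-\delta)g)$, this proves (15).

**Many examples.** Scan a sequence $z_{1:N}$ from left to right. Delete each entry with probability $\delta$. Otherwise append it to an output string, after replacing it with probability $\rho$ by a draw from $\mu$. When the output reaches length $k$, stop and receive payoff $f(\text{output})$. If the input runs out first, receive payoff $1$.

Let $G_i(w;z_{i+1:N})$ be the expected payoff when the first $i$ entries have produced the output $w$. Let
$$F(w):=\big(\mathbb E\,f(w,z'_{|w|+1:k})^s\big)^{1/s}\le1,$$
where the $z'_t$ are fresh draws from $P$. For positive random variables write $\|X\|:=(\mathbb EX^{-s})^{-1/s}$. This functional is homogeneous and concave, which is the reverse Minkowski inequality. We show by backward induction on $i$ that, for i.i.d. $z_{i+1:N}$,
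$$\|G_i(w;\cdot)\|\ge C^{-(N-i)/s}F(w).\tag{16}$$

If $|w|=k$, then $G_i(w;\cdot)=F(w)$. If $i=N$ and $|w|<k$, then $G_N(w)=1\ge F(w)$. In all other cases,
$$G_i(w;z,\cdot)=\delta\,G_{i+1}(w;\cdot)+(1-\delta)\Big[(1-\rho)\,G_{i+1}(wz;\cdot)+\rho\int G_{i+1}(wz';\cdot)\,\mu(dz')\Big].$$
For fixed $z$, concavity and the induction hypothesis give
$$\|G_i(w;z,\cdot)\|\ge C^{-(N-i-1)/s}F(w)\,\Gamma(z),$$
where $\Gamma$ is built from $g(z)=F(wz)/F(w)$. This $g$ is bounded and satisfies $\mathbb E_Pg^s=1$. Raising both sides to the power $-s$, integrating over $z$ and applying (15) proves (16).

Take $i=0$ and the empty output. Since $C^N\le4^se<3$ and $f^s\ge f$,
$$\mathbb E\big[G_0(\emptyset;z_{1:N})^{-s}\big]\le3/\mathbb E_{P^k}[f].\tag{17}$$

**Symmetrization.** The input runs out with probability
$$p_0=\mathbb P[\mathrm{Bin}(N,\delta)>m]\le(e/4)^{m/2}\le e^{-m/6},$$
by the Chernoff bound. Now permute $S$ uniformly at random before the scan. Given that the input does not run out, the output is exactly a perturbed subsample of $S$. So the average of $G_0$ over permutations of $S$ is
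$$(1-p_0)\,Tf(S)+p_0\le Tf(S)+e^{-m/6}.$$
The function $x\mapsto x^{-s}$ is convex and decreasing, and $P^N$ is invariant under permutations. Hence (17) implies Lemma 3. ∎

## C List of Notation

| Symbol | Explanation |
|---|---|
| $P,\ \mu$ | data distribution and known reference distribution |
| $A,\ B$ | original learner and its steady version |
| $\mathsf E(h)$ | excess test loss of predictor $h$ |
| $\mathsf E_n,\ \epsilon_n,\ \overline{\mathsf E}_N$ | single-run, expected and time-averaged learning curves |
| $\phi,\ \bar\phi$ | non-random curve followed by $B$, and its time average |
| $\lambda_n,\ r_n$ | price and resolution |
| $\beta,\ \beta_0$ | learning-curve exponent and parametric exponent from (1) |
| $\mathcal P_q(\mu)$ | distributions with a finite $q$-th information moment |
| $W_n$ | error level selected from a list |
| $T$ | averaging operator over perturbed subsamples |
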